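# An Arithmetic Limit to Computation by Symmetry-Preserving Switching in Pulse-Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small perturbations can steer identical pulse-coupled oscillators through a sequence of clustered periodic orbits, and this sequence can reveal the $K$ largest of $N$ inputs. We ask which pairs $(K,N)$ are attainable. We consider excitatory all-to-all networks in which delay and coupling are too small for an oscillator to fire twice within one delay. The switches connect permuted copies of one orbit with a single unstable cluster, and depend only on the rank order of the perturbation in that cluster. We prove that if this cluster has $m$ oscillators, then $\gcd(K,N)$ divides $k(m-k)$ for some $0<k<m$. In particular, $m\ge2\sqrt{\gcd(K,N)}$. Weakly coupled integrate-and-fire networks attain the bound in infinitely many cases, for open sets of parameters. For $2\le K\le N-2$, and up to the sign of the input, an unstable pair suffices exactly when $K$ and $N$ are coprime. Selecting the upper half requires $m\ge\sqrt{2N}$, and the smallest such integer suffices for infinitely many $N$.

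## Introduction

Networks of oscillators with delayed pulse coupling possess periodic orbits that are attracting and yet unstable [1–3]. Neves and Timme [4] derived transition rules between such orbits for five oscillators. For the cluster symmetry $S_2\times S_2\times S_1$ they found a closed network of 30 states, in which each switch compares the perturbations of two oscillators. Under a persistent input these comparisons identify the three largest of the five input components [5,6]. This is a $K$-winners-take-all computation. Related codes exist for continuously coupled oscillators [7,8].

Much less is known about larger networks. Switching has been observed numerically for 100 oscillators with symmetry $S_{21}^4\times S_{16}$ [2,5], whereas the rigorous results [9,10] concern cycles between two orbits. The number of winners is regarded as hard to design [11], but we know of no result that excludes a given number.

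Here we show that rules of the kind found in [4] face an arithmetic obstruction. These are rules that permute the oscillators of one orbit according to the rank order in its single unstable cluster. For moderate delay and coupling, the size of that cluster is bounded from below in terms of $\gcd(K,N)$. We also construct networks that meet the bound. The cost of a task turns out to depend erratically on the network size. To select 31 of 61 inputs, an unstable pair is enough. To select 30 of 60, the smallest possible unstable cluster has 11 oscillators. To select 31 of 62, it must have at least 32.

Section I specifies the model. Section II defines transition rules and reduces them to an operation on a ring. Section III gives the lower bound and the networks that attain it, and Section IV discusses the scope of both. The event-based analysis of the constructed networks is in the appendices.

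## I. Pulse-coupled network

We use the model of [4,12]. Each of $N$ oscillators has a phase $\phi_i$ with $d\phi_i/dt=1$ and a potential $u_i=U(\phi_i)$, where $U'>0$, $U''<0$, $U(0)=0$ and $U(1)=1$. When its potential reaches or exceeds one, the oscillator fires and is reset to zero. After a delay $\tau\in(0,1)$, its pulse raises the potential of every other oscillator by $\epsilon>0$. Simultaneous pulses add up, and we call them a *volley*. Input that arrives at the instant of a reset is lost.

Throughout we assume
$$U(\tau)+(N-1)\epsilon<1. \tag{1}$$
The three parameter sets of [4] satisfy this condition, with left-hand sides of about $0.76$, $0.58$ and $0.93$.

The lower bound holds for every such $U$. The constructions use the leaky integrate-and-fire potential
$$U(\phi)=\frac{1-E^{-\phi}}{1-E^{-1}},\qquad E>1. \tag{2}$$
In terms of the drive $I$ and leak $\gamma$ of [4], $E=I/(I-\gamma)$.

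For this potential a pulse lowers $E^{-\phi}$ by $\eta=\epsilon(1-E^{-1})$. Put $y=E^\tau$. An oscillator reset at $t_0$ therefore fires next at the first time $t$ at which
$$y+\sum_{t_0<t'\le t}E^{t'-t_0}\ \ge\ h(t-t_0),\qquad h(T)=y+\frac{1-E^{T-1}}{\eta}. \tag{3}$$
The sum runs over the arrival times of the pulses it receives. We call the left-hand side its *collected input*. The term $y$, added to both sides, is what its own pulse would contribute, so we may count the pulses of all $N$ oscillators alike. The function $h$ is decreasing.

## II. Periodic orbits and transition rules

Consider a periodic orbit on which every oscillator fires once per period. Oscillators that fire together form a cluster. We call the orbit a *clustered state* if one cluster, of size $2\le m<N$, reaches threshold on its own at a time when no pulse arrives, while all others are reset by incoming pulses. As in [4], the former is the *unstable* cluster and the latter are *stable*. A *copy* of the state is obtained by permuting the oscillators.

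A perturbation adds a vector $\boldsymbol\delta\in\mathbb R^N$ to the phases at a fixed event-free instant of the cycle. Pulses in transit are unchanged. The state *obeys a transition rule* if, for all sufficiently small $\boldsymbol\delta$ with distinct entries on the unstable cluster:

1. the trajectory converges to a copy of the state, up to a time shift;
2. each stable cluster ends up within one cluster of that copy;
3. the copy depends only on the rank order of the entries on the unstable cluster.

For example, the closed network of [4] has the rule $(a,a,b,b,c)\to(c,b,a,a,b)$ for $\delta_1>\delta_2$, in the form given in [6].

An *input* is a small vector $\boldsymbol\delta$ with $N$ distinct entries. Starting from a fixed copy and applying the rule repeatedly with the same input, we obtain a sequence of copies. The rule *selects $K$ of $N$* if this sequence always determines which $K$ entries are largest. Any readout is allowed, including one that uses the transient.

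All transition rules have the following form.

**Lemma 1.** *Suppose that (1) holds and that a clustered state obeys a transition rule. Place the oscillators on the ring $\mathbb Z_N$ in firing order, with the unstable cluster in the window $W=\{1,\dots,m\}$ and with any order inside clusters. There is a fixed $r\in\mathbb Z_N$ such that each switch sorts $W$ by decreasing $\delta_i$ and then subtracts $r$ from all positions.*

The reason is that oscillators cannot overtake each other. This can fail in pulse-coupled networks [13], so we derive it from (1). Conditions of a similar kind appear in [14].

**Lemma 2.** *Under (1), after a sufficiently small perturbation of a clustered state, all interspike intervals exceed $\tau$. If an oscillator fires at consecutive times $t<t'$ after the perturbation, then every other oscillator fires in $(t,t']$.*

*Proof.* Between events, $du/dt=U'(U^{-1}(u))$ is a decreasing function of $u$. Differences of potentials thus neither grow nor change sign. An oscillator that has received $n$ pulses in a time $\theta$ since its reset has potential at most $U(\theta)+n\epsilon$, apart from the small effect of the perturbation. By (1), the unperturbed period exceeds $\tau$. The first interspike interval of length at most $\tau$ would contain at most one pulse from each other oscillator, again contradicting (1).

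Now let $j$ fire at $t$ and $t'$, and suppose that $i$ does not fire in $(t,t']$. At time $t$ we have $u_j-u_i\le0$. Pulses from third oscillators do not change this difference. Oscillator $j$ receives at most one pulse from $i$, no later than $t+\tau$. Oscillator $i$ receives the pulse of $j$ at $t+\tau<t'$. Hence $u_j\le u_i$ from $t+\tau$ on, and $i$ reaches threshold by $t'$, a contradiction. ∎

*Proof of Lemma 1.* Let $t_1\le\dots\le t_N$ be the first spike times of the oscillators after the perturbation. Let $t_{x+N}$ be the next spike of the oscillator that fires at $t_x$. Lemma 2 gives $t_N\le t_{N+1}$. It also shows that $t_x\le t_{x+1}$ implies $t_{x+N}\le t_{x+1+N}$. The cyclic firing order therefore never changes.

A first threshold crossing depends continuously on the initial phase and on the arrival times. For small $\boldsymbol\delta$, the first spikes thus occur cluster by cluster in the unperturbed order. Members of the unstable cluster receive identical input until they fire, so they fire in the order of decreasing $\delta_i$.

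It follows that the clusters of the limiting copy are consecutive arcs of the sorted ring. Read from the new unstable cluster $W+r$, their sizes are the same as before. The new partition is thus the old one shifted by $r$. By property 2, the order chosen inside stable clusters is immaterial. By property 3 and permutation symmetry, $r$ does not depend on $\boldsymbol\delta$. ∎

## III. Switching properties

### A. Forbidden computations

Lemma 1 leaves two free quantities, the window size $m$ and the shift $r$. Whatever the shift, a small window excludes many tasks.

**Theorem 1.** *Assume (1). Let a clustered state with an unstable cluster of size $m$ obey a transition rule that selects $K$ of $N$, where $0<K<N$. Then*
$$\gcd(K,N)\ \text{ divides }\ k(m-k)\quad\text{for some }0<k<m. \tag{4}$$
*Hence $m\ge2\sqrt{\gcd(K,N)}$, and $m$ exceeds every prime factor of $\gcd(K,N)$. Moreover, one rule selects at most two values of $K$ in the range $m\le K\le N-m$.*

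The proof combines two classical ideas: the exchange of neighbouring ranks from comparison-based selection [15], and the return-time argument behind the three-gap theorem [16].

*Proof.* For $x\in W$, let $\rho(x)$ be the least positive integer with $x-\rho(x)r\in W$, and call this position $\pi(x)$. The *track* of $x$ consists of the positions
$$x-r,\ x-2r,\ \dots,\ x-\rho(x)r .$$
Since the shift is a bijection, the tracks are disjoint and $\pi$ permutes $W$.

An oscillator that lies on no track never enters the window. We could make its input the largest or the smallest without changing the sequence of states. Since the rule selects $K$ of $N$, the tracks must cover the ring.

Assign the largest inputs to track 1, the next largest to track 2, and so on. The window contains one oscillator from each track. Sorting puts the one from track $x$ at position $x$, and the shift returns it to the start of that track. Each oscillator therefore circulates on its own track forever, whatever the order of the inputs within the tracks.

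The oscillators of ranks $K$ and $K+1$ must share the window at some time. Otherwise, exchanging their inputs would change the set of winners but no comparison. They are thus on different tracks, so
$$K=\rho(1)+\dots+\rho(k)\quad\text{for some }0<k<m.$$
Furthermore, $\rho(k)=\rho(k+1)\ge2$ is impossible. We could then start the two oscillators at different places along their tracks, and they would never meet. Two cases remain.

*Case 1: $\rho(k)=\rho(k+1)=1$.* The positions with $\rho>1$ form the set $W\setminus(W+r)$. This is an interval of $W$, because the two arcs have equal length. Hence $\rho=1$ on all of $\{1,\dots,k\}$ or on all of $\{k+1,\dots,m\}$. Then $K=k$ or $N-K=m-k$, and (4) holds.

*Case 2: $\rho(k)\ne\rho(k+1)$.* Neighbouring positions $x,x+1\in W$ move in parallel under the shift. If they return together, then $\pi(x+1)=\pi(x)+1$. If $x$ returns first, then $\pi(x)=m$. If $x+1$ returns first, then $\pi(x+1)=1$.

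Suppose that $\pi(k)=m$. Since $\pi$ is injective, downward induction gives $\rho(x)=\rho(k)$ and $\pi(x)=x+m-k>1$ for all $x\le k$. Thus $K=k\rho(k)$ and $-\rho(k)r\equiv m-k\pmod N$. Multiplying by $k$, we obtain
$$-Kr\equiv k(m-k)\pmod N. \tag{5}$$
If instead $\pi(k+1)=1$, upward induction gives $\rho(x)=\rho(k+1)$ and $\pi(x)=x-k$ for all $x>k$. Then $N-K=(m-k)\rho(k+1)$ and $\rho(k+1)r\equiv k$, which yields (5) again. Equation (5) implies (4).

Case 1 requires $K<m$ or $N-K<m$. Case 2 allows at most two values of $k$. This proves the last assertion. ∎

### B. Clustered states $S_m^{\,s}\times S_k^{\,q-s}$

We now construct rules in which the unstable cluster splits into $k$ leading and $l$ lagging oscillators.

**Theorem 2.** *Let $q>s\ge2$ be coprime, and let $k,l\ge1$ satisfy one of the conditions*

*(a) $k\ge l$;*

*(b) $s=k\ge5$ and $q=l=k+1$.*

*Put $m=k+l$ and $N=qk+sl$. For a nonempty open set of parameters $(E,\tau,\epsilon)$ satisfying (1), the integrate-and-fire network has a clustered state $(C_0,\dots,C_{q-1})$ with unstable cluster $C_0$. The cluster sizes are $n_j=m$ for $j<s$ and $n_j=k$ for $j\ge s$. Every sufficiently small perturbation with distinct entries on $C_0$ induces the transition*
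$$(C_0,\dots,C_{q-1})\to(C_1,\dots,C_{s-1},\,C_s\cup L,\,C_{s+1},\dots,C_{q-1},\,P). \tag{6}$$
*Here $P$ contains the $k$ members of $C_0$ with the largest entries, and $L=C_0\setminus P$. This rule selects $K=qk$ of $N$.*

Each copy thus attracts an open set of phase vectors near another copy, and almost every small perturbation leads away from it. In this sense the copies form a closed network of unstable attractors. The choice $(k,l,q,s)=(1,1,3,2)$ gives the rule of [4]. The choice $(16,5,5,4)$ gives the symmetry $S_{21}^4\times S_{16}$ of [2,5], although we do not claim to cover the parameters simulated there.

On the orbit, the volley of each $C_j$ with $j<q-1$ resets $C_{j+1}$. We call the last member of $P$ to fire the *pivot*. A switch passes through four stages.

| Stage | Reset of $C_1$ | Motion of $C_0$ |
|---|---|---|
| 1 | moves to the pivot's pulse | stays almost synchronous |
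| 2 | by the pivot's pulse | spreads away from the pivot |
| 3 | marginal | all members but the pivot reach their destinations |
| 4 | by reaching threshold on its own | the pivot reaches its destination |

We tune the delay so that $C_1$ is released only when all of $L$ is close to $C_s$. The network therefore waits until ranks $k$ and $k+1$ have separated, however close their perturbations were. The parameters are chosen in Appendix A, and (6) is proved in Appendix B.

*Proof of the selection property, given (6).* Let $P_n$ and $L_n$ be the groups formed at switch $n$. For $n>q$, the unstable cluster at that switch is $P_{n-q}\cup L_{n-s}$. The latest $q$ groups $P$ and the latest $s$ groups $L$ partition the network.

The sum of the inputs over the latest $q$ groups $P$ increases strictly whenever $P_n\ne P_{n-q}$, and is unchanged otherwise. So eventually $P_n=P_{n-q}$ and $L_n=L_{n-s}$. Since $q$ and $s$ are coprime, each group $P$ then meets each group $L$, and wins every comparison. The $q$ groups $P$ therefore hold the $qk$ largest inputs. ∎

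### C. Smallest unstable clusters

Reversing the sign of the input exchanges the tasks $K$ and $N-K$ and preserves $\gcd(K,N)$. The two theorems give the following exact values.

**Corollary.** *Among clustered states that satisfy (1) and obey a transition rule:*

*(i) For $2\le K\le N-2$, one with $m=2$ selects $K$ or $N-K$ of $N$ if and only if $\gcd(K,N)=1$.*

*(ii) For $N=2k(k+1)$ with $k\ge5$, the smallest $m$ that allows selecting $N/2$ of $N$ is $2k+1=\lceil\sqrt{2N}\,\rceil$.*

*Proof.* The lower bounds follow from Theorem 1. For existence in (i), use Theorem 2(a) with $k=l=1$ and $\{q,s\}=\{K,N-K\}$. For (ii), use Theorem 2(b). ∎

These statements give the values for $N=61$ and $N=60$ in the introduction. For $N=62$ and $K=31$, the greatest common divisor is the prime 31, so $m\ge32$.

## IV. Discussion

The five-oscillator network of [4] extends to all coprime pairs with $2\le K\le N-2$, up to the sign of the input, and no rule of its kind with an unstable pair reaches a non-coprime one. A common divisor has to be paid for with a larger unstable cluster. Within (1), no choice of potential, delay or coupling avoids this cost, because the obstruction rests only on permutation symmetry and the conserved firing order. Divisors of $N$ also govern the final cluster sizes in another pulse-coupled model [17], through a mechanism that involves no switching.

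Some questions remain open. We have not shown that (4) is sufficient in general, and our construction omits $K=1$ and $K=N-1$. Its parameter sets lie at weak coupling near a tuned delay, and we have not estimated their size. Inputs act as repeated perturbations of settled orbits. Constant currents are covered only insofar as they produce the switches prescribed by a rule.

Theorem 1 also shows where to look for more economical designs. A network that selects the upper half with smaller unstable clusters has to leave the class considered here. It could, for instance, cycle through inequivalent orbits, respond to the sizes of perturbations, or allow oscillators to overtake.

## Appendix A: Input balances

### 1. Firing pattern

Choose integers $0<p<s$ and $p'$ with $p's-pq=1$. For $p/s<\tau<p'/q$, set
$$a=s\tau-p>0,\qquad \sigma=p'-q\tau>0,\qquad\text{so that}\quad qa+s\sigma=1 .$$
Consider a pattern of period one in which $C_j$ fires at $j\tau$ modulo one. The step $j\to j+s \pmod q$ advances the firing time by $a$ if $j<q-s$, and by $a+\sigma$ otherwise. The $q$ steps add up to one, so they list the clusters in cyclic order. In particular, the fractional parts obey
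$$a\le\{j\tau\}\le1-a-\sigma\qquad(1\le j<q). \tag{A1}$$
The volley of $C_j$ arrives at $(j+1)\tau$. Cluster $C_0$ fires in the *gap* between the consecutive volleys of $C_{q-1}$, at $-\sigma$, and of $C_{s-1}$, at $a$.

Now let each $i\in C_0$ fire at an offset $x_i$, with $x_i\in[-\sigma,0]$ for $i\in P$ and $x_i\in[0,a]$ for $i\in L$. These pulses arrive strictly after the volley that precedes $\tau$, and no later than the following one, which is that of $C_s$. Since $s\ge2$, neither end of the gap is the volley of $C_0$. So no pulse arrives inside the gap.

We abbreviate
$$\mu=E^a,\quad \lambda=E^\sigma,\quad \omega=1-\lambda^{-1},\quad z_j=E^{\{-j\tau\}},\quad D=l(\mu-1)-k\omega,$$
$$X=\sum_{i\in P}E^{x_i},\qquad Y=\sum_{i\in L}E^{x_i},\qquad \chi=X+Y-m .$$

### 2. Collected inputs

An oscillator that fires at $x$ in each period collects $F(x)=\sum E^{\langle t'-x\rangle}$. The sum runs over the $N$ arrival times, and $\langle\cdot\rangle$ denotes the representative modulo one in $(0,1]$. Put
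$$V=F(0),\qquad G_j=F((j+1)\tau)\quad(0\le j<q).$$
In $G_0$ we always count the pulses of $P$ as arriving before the reset, with weights $E^{1+x_i}$, and those of $L$ after it, with weights $E^{x_i}$. For $-\sigma\le x<a$ we have $F(x)=VE^{-x}$. In particular, $G_{q-1}=\lambda V$.

First let all offsets vanish and count the whole volley of $C_0$ before the reset. With $e(d)=E^{\langle d\tau\rangle}$, the inputs are then $\tilde G_j=\sum_i n_i\,e(i-j)$, and $V=\tilde G_{-1}$. Their differences telescope:
$$\tilde G_j-\tilde G_{j-1}=m\,e(-j)-l\,e(s-j)-k\,e(q-j).$$
By (A1), this equals $-Dz_j$ for $1\le j<q$. For $j=0$ it equals $l\mu(E-1)-DE$.

Restoring the offsets and our convention for $G_0$ adds $\chi y$ to $V$, adds $\chi z_j$ to $\tilde G_j$ for $j\ge1$, and adds $(X-m)E+Y$ to $\tilde G_0$. Hence
$$\Delta:=G_0-V=E(X-k/\lambda)-(l\mu-Y)-y\chi, \tag{A2}$$
$$G_j-V=l\mu(E-1)-DE-D\sum_{i=1}^jz_i+\chi(z_j-y)\qquad(1\le j<q). \tag{A3}$$
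We regard all these quantities as affine functions of $(X,Y)$. The surplus $\Delta$ has slope $E-y>0$ in $X$ and slope $1-y<0$ in $Y$.

While the pivot has offset zero, $(X,Y)$ lies in the rectangle
$$R=[k/\lambda+\omega,\ k]\times[l,\ l\mu].$$
On $R$, the surplus has its maximum $\Delta_0$ at the initial corner $(k,l)$. It has its minimum $\Delta_c$ at the corner $c=(k/\lambda+\omega,\ l\mu)$. The final motion of the pivot follows the segment
$$Q=[k/\lambda,\ k/\lambda+\omega]\times\{l\mu\}.$$

### 3. Choice of parameters

By (A2), $\Delta_c=E\omega-y(D+\omega)$. This vanishes exactly when
$$l(\mu-1)=\omega\,(E/y+k-1). \tag{A4}$$
As $\tau$ runs through $(p/s,p'/q)$, the left side increases from zero and the right side decreases to zero. So (A4) has a unique solution $\tau(E)$, which is continuous in $E$, and $\Delta_c<0$ for larger $\tau$. On this curve,
$$\Delta_0=(k-1)\omega(E-y)+l(\mu-1)(y-1)=(k-1)\omega(E-1)+\omega(E-E/y). \tag{A5}$$

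Clearly $\Delta_0\to0$ as $E\to1$. As $E\to\infty$, we have $y\ge E^{1/s}\to\infty$. Since $\mu^q\lambda^s=E$ and $l(\mu-1)\ge\omega$, we also have $l(\mu-1)\ge1/2$ for large $E$. Thus $\Delta_0\to\infty$. Let $E_*$ be the largest $E$ with $\Delta_0=1$. For the five-oscillator rule, (A4) and $\Delta_0=1$ are solved by $E=6$, $y=3$, $\mu=3/2$ and $\lambda=4/3$.

The next lemma says that each volley in the chain is both sufficient and necessary for the reset it causes.

**Lemma 3.** *At $(E_*,\tau(E_*))$, for $1\le j<q$ and all $(X,Y)\in R\cup Q$,*
$$0<G_j-\min(V,G_0)<n_jE. \tag{A6}$$

*Proof.* The minimum is $V$ on $R$ and $G_0$ on $Q$. By (A4), $D+\omega=\omega E/y$, so $D=(D+\omega)(1-y/E)>0$.

*Lower bound.* We have $G_{q-1}=\lambda V>V$. For $j\le q-2$, (A3) gives
$$G_j-V=(\lambda-1)V+D\sum_{i=j+1}^{q-2}z_i+(D-\chi)z_{q-1}+\chi z_j .$$
Both $\chi$ and $D-\chi$ are at least $-k\omega$, and at most one of them is negative. The last two terms therefore sum to at least $-k\omega E$. The volley of $C_{q-1}$ alone contributes $kE/\lambda$ to $V$, so $(\lambda-1)V>k\omega E$. Hence $G_j>V$.

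*Upper bound on $R$.* We have $z_1y/E=1$, and $z_iy/E\le z_{i-1}$ for $i\ge2$. Summing gives $(1-y/E)\sum_{i=1}^jz_i\ge z_j-1$, that is,
$$D\sum_{i=1}^jz_i\ge(D+\omega)(z_j-1).$$
Insert this into (A3), and use $l\mu=l+D+k\omega$ and $(D+\omega)y=\omega E$. The result is
$$G_j-V\le l(E-1)+(k-1)\omega(E-1)+(\chi-D-\omega)(z_j-y).$$
On $R$ we have $-l(\mu-1)\le\chi-D-\omega\le(k-1)\omega$, and $1<z_j<E$. By the first form of (A5), the last term is less than $\Delta_0=1$. By the second form, the middle term is at most $\min(1,k-1)$. Thus
$$G_j-V<l(E-1)+\min(2,k).$$
In case (a) the right side is at most $kE$.

In case (b) it is at most $kE$ provided $E\le k-1$, so it suffices to show $E_*<4$. Here $p=k-1$, so $\tau>4/5$. If $E\ge4$, then $y>3$, and (A5) gives $\mu-1<1/(2l)$ and $\omega\le1/(3k-3)$. It follows that $\mu^q<\exp(1/2)$ and $\lambda^s\le\exp\big(k/(3k-4)\big)<\exp(1/2)$. This contradicts $\mu^q\lambda^s=E\ge4$.

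*Upper bound on $Q$.* It suffices to check the endpoints, one of which is $c\in R$. At the other, $\chi=D$ and
$$G_j-G_0=l\mu(E-1)-DE-D\sum_{i=1}^{j-1}z_i .$$
For $j\ge2$ this is the value of $G_{j-1}-V$ at $(k,l)$, which is below $kE$. For $j=1$ it is $\Delta_0+l(E-1)<mE=n_1E$. ∎

Now fix $E_1$ slightly above $E_*$ and put $\tau_1=\tau(E_1)$. Then (A6) persists, and
$$1<\Delta_0<E,\qquad (l-\Delta_0)/E\notin\mathbb Z. \tag{A7}$$
The second condition holds because the ratio approaches $(l-1)/E_*$ strictly from below as $E_1\downarrow E_*$.

The open set of Theorem 2 consists of all $(E,\tau)$ in a sufficiently small neighbourhood of $(E_1,\tau_1)$, and all $\epsilon$, such that
$$\kappa:=-\Delta_c>0,\qquad 0<\eta<\kappa^2 .$$
Shrinking the neighbourhood makes $\kappa$ as small as required and ensures (1). Conditions (A6) and (A7) hold there with margins independent of $\kappa$ and $\eta$. The constants in $O(\cdot)$ below are independent of $\kappa$, $\eta$ and $\boldsymbol\delta$.

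## Appendix B: Return maps

### 1. Unperturbed dynamics

Suppose that $C_j$ fires at the times $\beta_n+j\tau$ for $0\le j<q$, and put $T_n=\beta_{n+1}-\beta_n$. For intervals $T_n=1+O(\eta)$, condition (3) for $C_0$ reads
$$h(T_n)=\sum_{j=0}^{q-1}n_j\,E^{(j+1)\tau-(T_{n-1}+\dots+T_{n-\nu_j})},\qquad \nu_j=\lfloor(j+1)\tau\rfloor. \tag{B1}$$
This expresses $T_n$ through earlier intervals, with Lipschitz constant $O(\eta)$. For a suitable constant $B$, it maps arguments in $[1-B\eta,1]$ into that interval. Hence it has a unique constant solution there, which is approached geometrically.

The assumed resets do take place. We have $h(T_n)=V+O(\eta)$. Cluster $C_{j+1}$ collects $\tilde G_j+O(\eta)$, of which $n_jE+O(\eta)$ comes with the volley of $C_j$. By (3), this volley resets it if $0<\tilde G_j-V<n_jE$ with a fixed margin. For $j\ge1$ this is (A6). For $j=0$ it follows from (A7), since $\tilde G_0-V=\Delta_0+l(E-1)$.

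The clustered state therefore exists, and every trajectory of the above form converges to it.

### 2. Perturbed dynamics

Fix the parameters, and let $|\boldsymbol\delta|$ be sufficiently small compared with $\eta^2$. By Lemma 2, each interspike interval contains a bounded number of arrivals. By (3), all intervals are then $1+O(\eta)$.

Write the spike times of $C_1$ as $\beta_n+\tau$ and those of $i\in C_0$ as $t_i(n)=\beta_n+x_i(n)$. Put $h_n=h(\beta_{n+1}-\beta_n)$. The offsets change by $O(\eta)$ per cycle. We establish three properties by induction over the spikes.

- **(I)** For $1\le j<q$, cluster $C_j$ fires as a unit at the times $\beta_n+j\tau$.
- **(II)** Each $t_i(n)$ lies in the closed gap $[\beta_{n-p'}+q\tau,\ \beta_{n-p}+s\tau]$.
- **(III)** $(X,Y)$ is within $O(\kappa)$ of $R\cup Q$, and $h_n=\min(V,G_0)+O(\kappa)$.

While these hold, arrivals and resets are ordered as in Appendix A, except possibly at the reset of $C_1$. The collected inputs therefore agree with the values found there up to $O(\eta)$. The same is true for $C_1$ whenever the offsets are nonpositive on $P$ and positive on $L$.

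*Propagation of (I) for $j\ge2$.* Consider an oscillator reset by a volley of $C_j$, where $1\le j<q$. By the next such volley it has collected $G_j+O(\eta)$. Strictly before that volley it has collected at most $G_j-n_jE+O(\eta)$. By (III), (A6) and (3), it is reset by that volley again.

*Propagation of (II).* A member of $C_0$ cannot fire after the right end of the gap, because $C_s$ fires there and cannot overtake it, by Lemma 2. To fire before the left end, it would have to be within $O(\eta)$ of that end already. It then collects at most $G_{q-1}-kE+O(\eta)$ before the volley, in a time no longer than the interval between two volleys. By (III) and (A6), this is too little.

We call a member of $C_0$ *docked* once it has fired at an end of the gap. By the argument for (I), it stays docked. An undocked member reaches threshold on its own, after an interval $T$ with
$$h(T)=VE^{-x_i}+O(\eta). \tag{B2}$$
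For such a member, equality in (3) can be written as
$$E^{t_i(n+1)-1}=(1+\eta y)E^{t_i(n)}-\eta\sum E^{t'},$$
where the sum includes its own pulse. No pulse arrives inside the gap, so this sum is the same for all undocked members. Any two of them thus satisfy exactly
$$E^{t_i(n+1)}-E^{t_{i'}(n+1)}=E(1+\eta y)\big(E^{t_i(n)}-E^{t_{i'}(n)}\big). \tag{B3}$$

It remains to follow $C_1$ and to verify (III) in each stage.

**Stage 1.** During the first $l+3$ cycles, all spikes are within $O(|\boldsymbol\delta|)$ of the unperturbed ones, as long as $C_1$ fires within the volley of $C_0$. In particular, $h_n=V+O(\eta)$. That volley now consists of $m$ separate pulses, ordered by decreasing $\delta_i$.

Let $k+d_n$ be the number of these pulses that have arrived when $C_1$ is reset. We start from $d_0=l$ for the last unsplit volley. The remaining $l-d_n$ pulses arrive just after the reset, and each contributes $1+O(\eta)$. Up to pulse $k+d$ of the next volley, $C_1$ therefore collects
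$$V+\Delta_0+dE-d_n+O(\eta).$$
By the second condition in (A7), all members of $C_1$ are reset by the same pulse of the first split volley, despite their slightly different phases. From then on they are identical.

Since $1<\Delta_0<E$, the value $d=-1$ is never sufficient, while $d=\max(d_n-1,0)$ always is. Thus $0\le d_{n+1}\le\max(d_n-1,0)$. After at most $l+1$ split volleys, $C_1$ is reset by the pulse of the pivot.

**Stage 2.** Suppose that the pivot has offset zero. By (II), $(X,Y)$ is within $O(\eta)$ of $R$. By (B2), the pivot's next interval has $h=V+O(\eta)$. When its next pulse arrives, $C_1$ has collected $V+\Delta+O(\eta)$, of which $E+O(\eta)$ comes with that pulse.

Since $\Delta\le\Delta_0+O(\eta)$ and $\Delta_0<E$, cluster $C_1$ does not fire earlier. If $\Delta>\kappa$, it is reset by that pulse. The pivot then keeps offset zero, and (III) holds.

The pivot's intervals are at most one. By (B3), $|E^{x_i}-1|$ therefore grows by a factor of at least $1+\eta y$ per cycle for every other undocked member. These quantities are nonzero, because the entries of $\boldsymbol\delta$ on $C_0$ are distinct. If this stage lasted forever, all those members would dock, giving $\Delta=-\kappa+O(\eta)$. So there is a first cycle with $\Delta\le\kappa$.

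**Stage 3.** At that cycle,
$$2\kappa\ \ge\ \Delta-\Delta_c=(E-y)\sum_{i\in P\setminus\{\text{pivot}\}}\big(E^{x_i}-\lambda^{-1}\big)+(y-1)\sum_{i\in L}\big(\mu-E^{x_i}\big).$$
Every summand is at least $-O(\eta)$. All members except the pivot are thus within $O(\kappa)$ of their ends of the gap. For any fixed $M$, the offsets change by $O(\kappa)$ during the next $M\kappa/\eta$ cycles. So $(X,Y)$ stays within $O(\kappa)$ of $c$, and $G_0=V+O(\kappa)$.

Suppose that $C_1$ last fired at or after the arrival of the pivot's pulse. At the next such arrival, the right side of (3) for $C_1$ is at least $V+O(\kappa)$. Strictly before it, $C_1$ has collected at most $V-E+O(\kappa)$, so it does not fire early. If that pulse resets it, then $V+O(\kappa)\le h_n\le G_0+O(\eta)$. Otherwise it fires on its own, well before the pulses of $L$ arrive, and $h_n=G_0+O(\eta)$. In both cases $h_n=V+O(\kappa)$, and (III) holds.

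By (B2), undocked members of $L$ have $h=V/\mu+O(\kappa)$. Undocked members of $P$ other than the pivot have $h=\lambda V+O(\kappa)$. Each therefore approaches its end of the gap by at least a fixed multiple of $\eta$ per cycle. Choosing first $M$ large and then $\kappa$ small, we find that all of them dock during this stage.

**Stage 4.** Now $(X,Y)$ is within $O(\eta)$ of $Q$, so $G_0\le V-\kappa+O(\eta)$. While the pivot is undocked, its intervals have $h\ge V+O(\eta)$ by (B2). Cluster $C_1$ last fired no earlier than the arrival of the pivot's pulse. By the next arrival it has collected only $G_0+O(\eta)$, which is insufficient because $\eta<\kappa^2$.

So $C_1$ fires later, on its own, with $h_n=G_0+O(\eta)$, and (III) holds. The pivot's value of $h$ exceeds $h_n$ by at least $\kappa/2$. Its offset decreases by at least a fixed multiple of $\kappa\eta$ per cycle, and it docks after finitely many cycles. Its pulse then arrives about $\sigma$ before $C_1$ fires, so $C_1$ continues to fire on its own.

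From now on $L$ fires with $C_s$, and $P$ fires as a unit at the volleys of $C_{q-1}$. Once the earlier pulses have arrived, the trajectory has the form treated in Appendix B.1, with the clusters relabelled as in (6). It therefore converges to that copy. This completes the proof of Theorem 2. ∎

## References

[1] M. Timme, F. Wolf and T. Geisel, Phys. Rev. Lett. **89**, 154105 (2002).

[2] M. Timme, F. Wolf and T. Geisel, Chaos **13**, 377 (2003).

[3] P. Ashwin and M. Timme, Nonlinearity **18**, 2035 (2005).

[4] F. S. Neves and M. Timme, *Controlled perturbation-induced switching in pulse-coupled oscillator networks*, J. Phys. A **42**, 345103 (2009); arXiv:2011.00888.

[5] F. S. Neves and M. Timme, Phys. Rev. Lett. **109**, 018701 (2012).

[6] G. Sirio Carmantini, F. S. Neves, M. Timme and S. Rodrigues, *Stochastic facilitation in heteroclinic communication channels*, arXiv:2110.12221.

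[7] P. Ashwin and J. Borresen, Phys. Rev. E **70**, 026203 (2004).

[8] J. Wordsworth and P. Ashwin, Phys. Rev. E **78**, 066203 (2008).

[9] H. Broer, K. Efstathiou and E. Subramanian, Nonlinearity **21**, 1385 (2008).

[10] C. Kirst and M. Timme, Phys. Rev. E **78**, 065201 (2008).

[11] F. S. Neves and M. Timme, *Reconfigurable computation in spiking neural networks*, arXiv:2012.00434.

[12] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[13] H. Kielblock, C. Kirst and M. Timme, Chaos **21**, 025113 (2011).

[14] W. Wu and T. Chen, Nonlinearity **20**, 789 (2007).

[15] D. E. Knuth, *The Art of Computer Programming*, Vol. 3, Section 5.3.3 (Addison-Wesley).

[16] N. B. Slater, Proc. Cambridge Philos. Soc. **63**, 1115 (1967).

[17] K. P. O'Keeffe, *Arithmetic of the sync basin for pulse-coupled oscillators*, arXiv:2609.01668.
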